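# Synchronous nearest-neighbor rules solve the French flag problem under persistent weak noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A developing tissue must divide itself into regions of fixed proportions, although its cells are unreliable and touch only their neighbors. Recent bounds on positional information suggest that in one dimension this requires fine-tuning or nonlocal feedback. We show that in principle it requires neither. For every number $Z$ of fates, we construct one finite-state nearest-neighbor rule for a row of identical, polarized, synchronously updated cells. Each update may fail with probability $\varepsilon$, with an arbitrary outcome. For every sufficiently large length $N$ and every initial state, at each time after $N^{1+o(1)}$ steps, each cell $x$ has the fate $\lfloor Zx/N\rfloor$ with probability at least $1-C\varepsilon$. The rule and the constant $C$ depend only on $Z$. The positional information is then within $O(\varepsilon\log(1/\varepsilon)+1/N)$ of its absolute maximum $\log_2Z$. The proof uses a self-simulating hierarchy whose structures are continually discarded and rebuilt, so that they never need repair. The constant $C$ and the number of internal states are very large.

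## I. Introduction

Many organisms divide their body axis in proportions that do not depend on their size, and restore these proportions after injury. Wolpert distilled this into the French flag problem [1]: a row of identical cells should become one third blue, one third white and one third red, whatever its length. Real cells must do so with a limited repertoire of states, and while making errors all the time.

The quality of such a pattern is measured by the positional information $\mathrm{PI}=I(X:F)$, the mutual information between a uniformly chosen position and the fate found there [2]. With $Z$ fates it is at most $\log_2Z$. Romeo *et al.* [3] put forward the stronger bound

$$\mathrm{PI}\le\log_2Z-\frac1{2\ln2}\tag{1}$$

for long one-dimensional systems with short-range correlations and localized sources. Related bounds hold for boundary-driven particle systems near equilibrium [4]. The locally interacting models of Ref. [3] approach Eq. (1) only when their couplings are adjusted to the size of the system. Its authors lift both limitations by coupling all sites to a well-mixed reservoir, as in wave pinning [5], and suggest that this may explain the prevalence of nonlocal couplings in biology. Other models of scaling likewise use a conserved or system-spanning species [6,7].

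This leaves a basic question open: do local interactions and noise, by themselves, limit robust patterning? In one dimension there is good reason to expect so. Noise nucleates islands of the wrong fate, the edge of an island looks like a genuine boundary, and a finite-state cell cannot store its position.

We show that they do not. Consider cells $x=0,\dots,N-1$ with states $\xi(x,t)$ in a finite set $\mathcal S$. At each step all cells try to apply the same rule,

$$\xi(x,t)=\mathcal F\big(\xi(x-1,t-1),\,\xi(x,t-1),\,\xi(x+1,t-1)\big).\tag{2}$$

An end cell reads a fixed symbol in place of its missing neighbor, and this is the only positional cue. The rule may distinguish left from right. A map $\varphi:\mathcal S\to\{0,\dots,Z-1\}$ gives the fate of each state.

A *fault* is a point $(x,t)$ at which Eq. (2) fails. The noise has *strength* $\varepsilon$ if any $m$ given points with $t\ge1$ are all faults with probability at most $\varepsilon^m$. Nothing is assumed about the states that faults produce.

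**Theorem.** *For every $Z\ge2$ there are $\mathcal S,\mathcal F,\varphi$ and constants $C,N_0$ with the following property. For every $N\ge N_0$, every initial state, every noise of strength $\varepsilon$, every cell $x$ and every time $t\ge N\exp[C(\ln\ln N)^2]$,*

$$\Pr\big[\varphi(\xi(x,t))\ne\lfloor Zx/N\rfloor\big]\le C\varepsilon .\tag{3}$$

The estimate includes the cells next to a stripe boundary, so boundaries are placed with single-cell precision. Since the initial state is arbitrary, any fragment of at least $N_0$ cells regenerates a complete flag. Merging fates gives every striped pattern with rational proportions.

No tuning is needed. The transition probabilities may be changed in any way by up to $\varepsilon$ in total variation, including ways that break every conservation law. For $C\varepsilon\le1/2$ the theorem gives

$$\mathrm{PI}\ge(1-C\varepsilon)\log_2Z-h(C\varepsilon)-\log_2(1+Z/N),\tag{4}$$

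where $h$ is the binary entropy. Equation (1) is stated under a hypothesis on correlations, and we do not claim that our system satisfies it. Equation (4) shows that this hypothesis cannot be replaced by short-range interactions, finitely many internal states and positive noise.

Without noise, finite-state solutions of the French flag problem are known [8,9], and Ancona *et al.* [9] name patterning under noise as a direction for research. Fatès, Marcovici and Taati [10] study recovery from initial damage and leave persistent noise open.

The closest earlier result is Gács's theorem that a one-dimensional noisy automaton can store information and compute reliably [11,12]; see also Refs. [13,14]. His automaton starts from a prepared configuration, which may be homogeneous, and preserves the information placed in it. Here the system must discard an arbitrary initial state, including an internally consistent but wrong pattern, and then recover its length from its ends. On the other hand, Ref. [12] allows asynchronous updates, which we do not.

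We take from Gács the hierarchy of simulations and the sorting of faults by scale. We also use von Neumann's majority voting [15], a fixed-point program with growing scales in the style of Ref. [16], and a leader-selection procedure from distributed computing [17]. The new ingredient is that no grid of blocks is maintained. Each level consists of sparse events in space-time, and each event is simulated by its own short-lived structure on the level below. Misaligned structures may overlap, and arbitrary debris clears in a bounded number of generations.

Section II sets up the levels. Section III removes isolated bursts of errors, and Sec. IV shows how one level carries the next. Section V turns an end of the row into a clock and a ruler. We prove the theorem in Sec. VI and discuss its implications in Sec. VII.

## II. A hierarchy of sparse fields

### A. Unfolding the row

Let $\pi$ send every integer congruent to $x$ or $-1-x$ modulo $2N$ to the cell $x$. Adjacent integers go to equal or adjacent cells. The row can therefore run a nearest-neighbor rule on $2N$-periodic configurations of $\mathbb Z$, with each cell holding two *sites*.

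We work in this unfolded space-time $\mathbb Z^2$. The lines $x\equiv0\pmod{2N}$ are *source lines*, and the target pattern is

$$g(x)=\lfloor Zx/N\rfloor\bmod Z .$$

### B. Scales, particles and rules

Fix $f=400$, $H=200f$ and $D=100H$. Levels are numbered $k\ge k_0$. At level $k$ put $n=2^k$ and $s=1/(4n)$, and define

$$L_{k_0}=T_{k_0}=1,\qquad L_{k+1}=n^aL_k,\qquad T_{k+1}=2Dn^cT_k .$$

The integers $14\le a<c$, and finally a large $k_0$, are chosen in Appendix B. In Secs. II–V, constants implied by $O(\cdot)$ depend on neither $k$ nor $k_0$.

At level $k$ we measure space in units of $L_k$ and time in units of $T_k$, and we use the maximum norm. A prime denotes level $k+1$. We write $U_r$ for the ball of radius $r$ in *primed* units about the point under discussion.

A *channel* is a set of *particles*, which are distinct points of $\mathbb Z^2$ with labels of $n^{13}$ bits. Its *value* at a point is a label or a vacancy. It is *separated* if any two particles are more than $s$ apart. The operation $\operatorname{Clean}$ makes a channel separated by deleting every particle that has another within distance $s$.

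Each level has three fields, all made of separated channels:

- The *ticks* $\sigma$ form one channel, with a dummy one-bit label.
- The *plain field* $\omega$ has five channels: packets, echoes, clocks, scouts and heralds.
- The *protected field* $\psi$ has a large but fixed number of channels.

They are meant to obey

$$\omega=\operatorname{Clean}\Phi(\omega,\sigma),\tag{5}$$

$$\psi=\Psi(\psi,\sigma).\tag{6}$$

The rules $\Phi$ and $\Psi$, defined below, are translation invariant. Their values at $z$ depend only on the windows $z+V$ and $z+W$ respectively, where

$$V=[-4,4]\times[-8D,-D],\qquad W=[-1,1]\times[-7,-5].$$

An empty window produces nothing. The only part of $\Phi$ that reads $\sigma$ is the echo channel, which puts an echo at $z$ when there is a tick at $z-(0,D)$. Ill-formed data are ignored. When several items compete for one role, the first in a fixed translation-invariant order is used.

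The cells store $(\psi,\sigma)$ at level $k_0$. All other fields are *defined* by successive decoding,

$$\psi_k\longrightarrow\omega_k\longrightarrow(\psi_{k+1},\sigma_{k+1}).$$

They exist everywhere, whatever the faults. Our task is to find where they satisfy Eqs. (5) and (6).

## III. Redundant routes remove isolated bursts

In this section we build $\Psi$ from $\Phi$. It is a fixed voting circuit, run at all translates at once.

### A. Replicas, wires and gates

For each plain channel, $\psi$ has five *replica* channels $j=-2,\dots,2$. Replica $j$ of the value at $y$ is stored at $y+(jH,0)$. We define $\omega(y)$ as the value shared by at least three replicas, or a vacancy if there is none. The result is separated, because any two triples of replicas intersect.

Cover $V$ by the tiles $v+[-\frac12,\frac12)^2$, where $v\in V$ has integer coordinates. For each plain channel, each $v$ and each $i,j\in\{-2,\dots,2\}$, fix a path $u_0,\dots,u_m$ with

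$$u_0=v+(jH,0),\qquad u_m=(iH,-6),\qquad u_l-u_{l-1}\in\{-1,0,1\}\times\{6,7\}.$$

The five paths that differ only in $j$ use the same times. At step $l$ their mutual distances are at least

$$\min\{H,\lfloor(m-l)/2\rfloor\}.\tag{7}$$

We fix paths for $\sigma$ in the same way, except that all five start at $u_0=v$ and the minimum in Eq. (7) also includes $\lfloor l/2\rfloor$. Appendix A gives a layout. The rule $\Psi$ has two parts.

**P1 (wires).** Each step $l\ge1$ of each path has its own channel. It is set equal to the channel of step $l-1$, translated by $u_l-u_{l-1}$. Step $0$ is replica channel $j$, or $\sigma$.

**P2 (gates).** Gate $i$ of the point $z$ sits at $z+(iH,0)$. Let $y\in z+V$ lie in the tile $v$ of that window. Five copies of the value at $y$ travel along the *routes* $y-v+u_l$ and arrive within $\frac12$ of $z+(iH,-6)$. The gate takes their majority for each $y$ and evaluates $\Phi$ at $z$ on these data. The results, after $\operatorname{Clean}$, form the replica channels $i$.

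Both parts read only the window $W$. On separated inputs they produce separated outputs.

### B. Correction of a burst

A *burst* is a union of two sets of diameter at most $f$ that lie in a common time interval of length $f$. Either set may be empty. We allow two pieces because unfolding doubles each fault.

**Lemma 1.** *Suppose Eq. (6) holds within distance $30D$ of $z$, except on a burst $B$. Then Eq. (5) holds at $z$ in all channels other than the echo channel. It holds in that channel too unless $z-(0,D)$ is within $50f$ of $B$.*

*Proof.* A route that avoids $B$ delivers its initial value. Suppose one piece of $B$ meets two of the five routes from $y$ to a gate. The two steps involved differ by at most $f/6$, so at one step the routes are less than $2f$ apart. By Eq. (7), this step is among the last $5f$ or, for a tick, among the first $5f$. The piece is then within $40f$ of the gate or, for a tick, of $y$.

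Call a gate *safe* if it is more than $40f$ from $B$. At most two of the five routes of a plain value to a safe gate meet $B$. The same holds for $\sigma(y)$ if $y$ is more than $40f$ from $B$, and the gate then obtains $\sigma(y)$.

We claim that a safe gate always obtains $\omega(y)$. Let $B$ lie between the times $t_1$ and $t_1+f$.

(i) If $y$ is later than $t_1+f$, no route meets $B$, so the gate takes the majority of the actual replicas.

(ii) If $y$ is earlier than $t_1-1$, the five gates of $y$ received identical data. So did the five gates of each point within $s$ of $y$. The replicas of $y$ therefore agree, and at least three arrive intact.

(iii) Otherwise, at least three replicas of $y$ are more than $50f$ from $B$, since $H=200f$. Their gates, and all gates within $s$ of these, are safe and have inputs earlier than $t_1-40f$. By (ii), these three replicas agree, so they equal $\omega(y)$. Their routes cannot reach $B$ by time $t_1+f$, so they arrive intact.

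This proves the claim. Finally, at least three replicas of $z$ are more than $50f$ from $B$. By the claim they equal $\operatorname{Clean}\Phi(\omega,\sigma)$ at $z$, with the stated exception for echoes. ∎

## IV. Short-lived clouds carry the next level

We now define the packet channel of $\Phi$. A particle of level $k+1$ is represented by a cloud of small tokens. The cloud displays its label, reads the labels around it, creates the next clouds and disappears. Packets hold the tokens of overlapping clouds.

### A. Token dynamics

Put $w=3n^a$ and $J=n^c$. A *cloud* is specified by a channel $\gamma$ of $(\psi',\sigma')$ and an *anchor* $y\in\mathbb Z^2$. Let $\beta\le n^a$ be the label length of that channel. The *addresses* of the cloud are the pairs $(i,j)$ with

$$0\le j\le7J,\qquad |i|\le w,\qquad -j\le i<\beta+j .$$

The token with address $(i,j)$ sits at $y+(i,2Dj)$, in column $i$ and row $j$, and has *age* $j/J$. In primed units, a cloud quickly widens to half-width $3$ and lives for time $7$. It is *complete* if it has a token at every address.

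A token carries its *name* $(\gamma,i,j)$, written with $n$ bits, one *display bit*, and a block of $n^7$ tape squares of a Turing machine $M$. It may also carry a *map*, a short record defined in Sec. V C. Its name and position determine its anchor.

The *predecessors* of $(i,j)$ are the addresses $(i^*,j-1)$ with $|i^*-i|\le1$. A token at $p$ *sees* the tokens in $p+[-1,1]\times(-2D,0]$. Two distinct clouds are *rivals* if they have the same channel and their anchors are within primed distance $s'$.

Let $\mathcal X$ be the set of tokens listed in the packets. The rule forms a set $\mathcal Y$ of proposed tokens.

**C1 (growth).** An address with $j\ge1$ is filled if all its predecessors have tokens in $\mathcal X$ and none of these sees a token of a rival. The display bit is copied along the column, with default $0$. The map is copied from the leftmost predecessor.

**C2 (reproduction).** A token of age at least $4$ reads its block as a list of row-$0$ tokens. It emits those that lie at an offset in $[0,1)\times[2D,4D)$ from itself.

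**C3 (ticks).** A clock particle at $z$ that *fires* (Sec. V A) creates the single row-$0$ token of a tick cloud at $z+(0,2D)$, with no map.

Under C1 the tape evolves as follows. In row $3J+1$, each block is filled with the table of $M$, the parameters $a,c,k_0,k$, and the token's own name. It also receives the offsets, names and display bits of the tokens seen by the token of row $3J$ in its column. The head is placed at the left end. Each later row performs one step of $M$ on the concatenated blocks.

The machine does the following job.

1. From the tokens of age at least $1$, it reconstructs the primed particles within primed distance $2$ of its anchor $y$, and cleans them. If there are more than $n^3$ such clouds, it uses the empty set instead.
2. It applies $\Psi'$ and keeps the resulting particles $z$ with $y\in z+W$, in primed units. These are its *children*.
3. It leaves in each block the list of the children's row-$0$ tokens at horizontal offset in $[0,1)$ from that column. Row $0$ of a child $z$ displays its label and carries the map $R'(z)$, which is a function of $\psi'$ on $z+W$ (Sec. V C).

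Children are separated, so there are $O(n^2)$ of them. Appendix B provides a machine that finishes before age $4$, whatever the tokens have seen.

### B. Packing and decoding

From $\mathcal Y$, discard every token that has a different token of the same name within distance $s$. Also discard every token that has more than $n^5$ tokens within distance $1$; we call this *overflow*. Let $\mathcal Y^\circ$ be the set that remains.

We select leaders as in Ref. [17]. All tokens of $\mathcal Y^\circ$ start as candidates. In round $r=1,\dots,n$, a candidate drops out if the $r$th bit of its name is $1$ and some candidate within $s$ has $r$th bit $0$. Each round increases the distance to the nearest candidate by at most $s$, so every token ends within $ns=\frac14$ of a leader. Two leaders within $s$ of each other would have the same name, so the leaders are separated.

The rule $\Phi$ places a packet at each leader, listing the tokens of $\mathcal Y^\circ$ within $\frac14$ of it. This takes $O(n^{12})\le n^{13}$ bits and reads only the window $V$. Hence

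$$\mathcal X=\mathcal Y^\circ\tag{8}$$

at any point around which Eq. (5) holds for packets within distance $\frac14$.

To decode, put a particle of channel $\gamma$ at $y$ if $\mathcal X$ has exactly one token of that cloud at each address $(i,J)$ with $0\le i<\beta$. Their display bits form its label. Cleaning the result defines $(\psi',\sigma')$.

### C. Recovery from arbitrary debris

The next lemma assumes nothing about the state in which the tokens enter the region.

**Lemma 2.** *Suppose Eq. (5) holds for packets in $U_{90}$, and at most one clock particle fires there. Then in $U_{30}$:*

*(a) Eq. (6) holds at level $k+1$.*

*(b) The ticks $\sigma'$ are the firings, delayed by $2D$ unprimed units.*

*(c) The tokens anchored there form exactly the complete clouds of the particles of $(\psi',\sigma')$. The cloud of a particle $y$ of $\psi'$ carries $R'(y)$, and tick clouds carry no map.*

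*Proof.* Equation (8) holds in $U_{89}$. In primed units, every token is within $7$ of its anchor, and the anchor of an emitting cloud is within $8$ of the anchor of the emitted one.

*Step 1: surviving clouds are sparse.* Consider clouds anchored in $U_{80}$. A token of $\mathcal X$ in row $j\ge1$ requires all its predecessors. Its presence therefore forces all rows up to $j-2w$ to be complete, and $2w\le J/100$.

Call a cloud *established* if it has a token of age at least $\frac13$ in $\mathcal X$. It is then complete up to age $0.3$, and has full width from age $0.01$ on. Two rivals cannot both be established. Otherwise the token $(0,J/4)$ of one would see a token of the other, and $(0,J/4+1)$ would be missing. Thus each primed unit ball contains $O(n^2)$ anchors of established clouds.

*Step 2: there is no overflow in $U_{60}$.* Consider the tokens of $\mathcal Y$ within unprimed distance $1$ of a point of $U_{60}$. Following predecessors shows that each of their clouds has a row-$0$ token in $\mathcal Y$. That token came from the single firing, or from a parent cloud anchored in $U_{76}$ that reached age $4$.

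Such a parent is established. It is complete beyond row $3J+1$ and has one token per address, by Eq. (8). All its emitting tokens therefore hold parts of the final tape of one run of $M$, so it has $O(n^2)$ children. By Step 1 there are $O(n^4)$ relevant parent–child pairs. Each accounts for at most three of the tokens being counted, since columns are $1$ apart and rows $2D$ apart. The total is at most $n^5$.

*Step 3: surviving clouds are complete.* Let a cloud anchored in $U_{50}$ have a token of age at least $1$ in $\mathcal X$. It is complete up to age $0.99$. By Step 1, its rivals have no tokens of age $\frac13$ or more in $\mathcal X$. From age $0.99$ on, its tokens therefore see no rival and have no namesake nearby. They do not overflow either, by Step 2. By induction on rows, the cloud is complete.

It follows that in $U_{49}$ the particles of $(\psi',\sigma')$ are exactly the clouds that reach age $1$. Each displays its label for its whole life.

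*Step 4: the next generation is exact.* Let a cloud anchored in $U_{45}$ reach age $4$. When it had age $3$, the clouds anchored within primed distance $2$ had ages between $1$ and $5$, and their displays lay within its width. It therefore read exactly the particles of $(\psi',\sigma')$ in that range. The range contains the window $z+W$ of every possible child $z$.

Consequently it emits only full rows $0$ of particles of $\Psi'(\psi',\sigma')$, with the correct labels and maps. Different parents of one child emit identical tokens, which count once in $\mathcal Y$. Conversely, each particle of $\Psi'(\psi',\sigma')$ in $U_{36}$ has a particle in its window, whose complete cloud emits it.

For anchors in $U_{36}$, the rows $0$ in $\mathcal Y$ are thus exactly those of $\Psi'(\psi',\sigma')$ and of the possible tick. These are separated, so there are no rivals and no namesakes. By Step 2, all such clouds anchored in $U_{35}$ are complete. This gives (a)–(c). ∎

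## V. One end supplies a clock and a ruler

### A. Slowing the ticks

Clock particles turn the ticks of one level into those of the next. The rule $\Phi$ creates a clock particle at $(x,t)$ if there is an echo at $(x,t-D)$ and none on site $x$ during $[t-2D,t-D)$.

The new particle reads the latest clock particle on its site in its window. It adds the elapsed number of lattice time steps to that particle's nonnegative counter. If the sum exceeds $DT_{k+1}$, it fires and stores $0$. Otherwise it stores the sum. If there is no earlier particle to read, it stores $0$ and does not fire.

Call $\sigma$ *regular* on a set $G$ if two conditions hold:

- Every tick in $G$ lies on a source line.
- Along each segment of a source line contained in $G$, distinct ticks are more than $D$ apart, and every half-open subsegment of length $2D$ contains a tick.

**Lemma 3.** *Suppose that in $U_{100}$, outside a burst, Eq. (6) holds and $\sigma$ is regular. Then in $U_{98}$ clock particles fire only on source lines. Along these lines they recur with gaps greater than $D$ and at most $7D$.*

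*Proof.* By Lemma 1, the echoes are delayed regular ticks outside one time interval of length $101f$. Extend this interval by $1$ at both ends to allow for cleaning, and call it $E$. It is shorter than $D$.

Every clock particle off the source lines comes from an echo in $E$. None of them can have another in its window, so none fires.

On a source line, clock particles are more than $D$ apart by their creation rule. Every echo before $E$ creates one, and so does every echo after $E$ except possibly the first. The gap across $E$ is therefore at most $2D+D+4D$. ∎

### B. Measuring the row

Scouts measure the distance between source lines, and heralds announce it. For a scout or herald at $y=(x,t)$, say that *the source is ahead* if a clock particle lies in $(x,x+2)\times[t-7D,t]$. The rule $\Phi$ acts as follows, with labels counted in lattice sites.

**S1.** A clock particle at $y$ creates a scout at $y+(0,D)$ with label $u=0$.

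**S2.** If the source is not ahead, a scout $u$ or a herald $(u,P)$ at $y$ moves to $y+(1,D)$ and adds $L_k$ to $u$.

**S3.** If the source is ahead, $d$ sites away, a scout $u$ creates a herald $(0,u+d)$ on that site, a time $D$ later. A herald creates nothing.

Nothing is created if a number in its label would reach $2^n$. Put $m=\min(2N,2^n)$ and $\Lambda_k=100Dm$.

**Lemma 4.** *Let $1000L_k<N$. Suppose Eq. (6) holds and $\sigma$ is regular within distance $\Lambda_k$ of $z$. Let $y$ be within distance $20$ of $z$.*

*(a) If $2^n\le2N$, there is no herald in $y+V$.*

*(b) If $2^n>2N$, every herald in $y+V$ has $P=2N$, and its $u$ is its site modulo $2N$. At least one lies within horizontal distance $1$ of $y$.*

*Proof.* By Lemma 1, Eq. (5) holds within distance $70Dm$ of $z$. Within $60Dm$, the clock particles are therefore the regular ticks delayed by $2D$, and the source is ahead exactly when a source line is.

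A chain of scouts linked by S2 has at most $m$ members, because $u$ increases and the chain cannot cross a source line. The same holds for heralds. Hence every scout or herald within $50Dm$ of $z$ descends from a clock particle, and its label is correct. In particular a herald has $P=2N<2^n$, which proves (a).

These particles lie in columns starting from a source line and spaced $1$ apart. The last column is at a distance in $[1,2)$ from the next source line. Within a column, descendants of different clock particles are more than $D$ apart, so cleaning deletes none.

If $2^n>2N$, every clock particle within $20Dm$ of $z$ therefore generates its full chain. Heralds recur at intervals of at most $2D$ in each column near $y$, which proves (b). ∎

### C. Reading out the fate

A *map* at $z$ assigns fates to the sites within $4L_k$ of $z$, with at most $Z$ changes of fate. It is stored as a list of these changes, relative to $z$. We define $R(z)$ from the data on $z+V$ that gate $0$ of $z$ receives.

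1. Suppose there is a herald $(u,P)$ within horizontal distance $1$ of $z$, on site $x_0$. Then $R(z)$ assigns to site $x$ the fate $\lfloor2Z(u+x-x_0)/P\rfloor\bmod Z$.
2. Otherwise, suppose a packet lists a token that carries a map and lies within horizontal distance $1$ of $z$. Then $R(z)$ is the restriction of that map.

In all other cases, or if the result is not a valid map, $R(z)$ is blank. The restriction in case 2 is defined, because a token's map extends $4$ primed units from its anchor and the cloud only $3$.

Thus $R(z)$ is a function of $\psi$ on $z+W$, and it is blank when that window is empty. If Eq. (6) holds within $30D$ of $z$, the data used are the true values of $\omega$. Heralds have priority, so the first level able to measure the row overrides all higher ones.

## VI. Positional information approaches its maximum

### A. The rule of a cell

At level $k_0$ both units equal one lattice step. Every channel is then separated, and $W$ involves only nearest neighbors.

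Each cell stores the last seven values of $(\psi,\sigma)$ for its two sites, a counter modulo $D+1$, and a fate. It computes new values of $\psi$ by $\Psi$ and advances its counter. Only the left end cell creates ticks, on site $0$, when its counter vanishes. Cell $x$ takes the fate that $R(x,t)$ assigns to site $x$, or $0$ if the map is blank.

This defines $\mathcal S$, $\mathcal F$ and $\varphi$, without reference to $N$ or $\varepsilon$. The fields of level $k_0$ at time $t$ are the newest stored values. We take them to be empty for $t<0$, and count all points with $t\le0$ as faults.

### B. Errors become rarer at each level

Define *bad sets* $\mathcal B_k$ in the space-time of the cells. The set $\mathcal B_{k_0}$ consists of the points within distance $100$ of a fault. A point belongs to $\mathcal B_{k+1}$ if its ball $U_{100}$ contains two points of $\mathcal B_k$ more than $f$ unprimed units apart. We lift these sets to $\mathbb Z^2$ through $\pi$.

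**Lemma 5.** *If $1000L_k<N$, then outside $\mathcal B_k$, Eq. (6) holds at level $k$ and $\sigma_k$ is regular. If also $1000L_{k+1}<N$, the conclusions of Lemma 2 hold around every point outside $\mathcal B_{k+1}$.*

*Proof.* At level $k_0$ the first statement follows from the cell rule. Assume it at level $k$, let $1000L_{k+1}<N$, and take $z\notin\mathcal B_{k+1}$.

The ball $U_{100}$ meets at most one source line and at most one fold of $\pi$. On either side of the fold, its part of $\mathcal B_k$ has diameter at most $f$, and both parts lie in one time interval of length $f$. They form a burst. By Lemma 1, Eq. (5) holds for packets and clocks in $U_{99}$.

By Lemma 3, only clock particles on a source line fire, and each reads its immediate predecessor. Along any stretch of a source line covered by such balls, the counters therefore record elapsed time exactly. Firings there are more than $DT_{k+1}$ lattice steps apart, and one occurs in every $DT_{k+1}+14DT_k$ steps.

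Since $D>180$, at most one firing lies in $U_{90}$, and Lemma 2 applies. Part (a) gives Eq. (6) at level $k+1$. Part (b) and the spacing of the firings give regularity. ∎

**Lemma 6.** *There is a constant $C_1$ such that every point $z$ later than lattice time $200T_k$ satisfies*

$$\Pr[z\in\mathcal B_k]\le(C_1\varepsilon)^{2^{k-k_0}} .$$

*Proof.* Each point of $\mathcal B_k$ has a *witness*: a set of $2^{k-k_0}$ faults within level-$k$ distance $200$ of it. At level $k_0$ this is a single fault. At level $k+1$ it is the union of the witnesses of two points more than $f=400$ apart, and these are disjoint.

Let $A_k$ bound the number of sets that can arise in this way for a given point. A ball of radius $100$ at level $k$ has at most $v_k=201^2L_kT_k$ points. We may therefore take $A_{k_0}=v_{k_0}$ and $A_{k+1}=(v_{k+1}A_k)^2$.

Since $\ln v_k=O(k^2)$, the series $\sum_k2^{-k}\ln v_k$ converges. Hence $A_k\le C_1^{2^{k-k_0}}$ for some $C_1$, and a union bound over witnesses finishes the proof. ∎

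### C. Proof of the theorem

Let $K$ be the first level with $2^{2^K}>2N$. For large $N$ we have $K=O(\ln\ln N)$, so

$$L_K,\;T_K\le\exp\big[O\big((\ln\ln N)^2\big)\big].$$

Choose $N_0$ so that $K>k_0$ and $1000L_K<N$ for all $N\ge N_0$.

Fix $z=(x,t)$, in lattice coordinates, with $t>(200DN+200)T_K$. For large enough $C$ this includes all times in the theorem. Let $\mathcal G$ be the event that, for every $k_0\le k\le K$, no point of $\mathcal B_k$ is within level-$k$ distance $\Lambda_k$ of $z$.

Since $\Lambda_k\le100D\cdot2^{2^k}$, the ball at level $k$ has at most $C_2^{2^{k-k_0}}$ points, for a constant $C_2$. Since $\Lambda_k\le200DN$, all of them are late enough for Lemma 6. Therefore

$$\Pr[\mathcal G\text{ fails}]\le\sum_{r\ge0}(C_1C_2\varepsilon)^{2^r}\le2C_1C_2\,\varepsilon$$

when $C_1C_2\varepsilon\le\frac12$. For larger $\varepsilon$ the last bound is trivial.

Now assume $\mathcal G$. We show, descending from $k=K$, that $R_k(y)$ is a restriction of $g$ for every $y$ within level-$k$ distance $20$ of $z$. At level $K$ this follows from Lemmas 5 and 4(b).

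Suppose it holds at level $k+1$, and take such a point $y$ at level $k$. Since $z\notin\mathcal B_{k+1}$, Lemma 2(c) applies around $z$.

Every token listed in $y+V$ is anchored in $U_8$. Any map it carries is thus a restriction of $g$, by the induction hypothesis.

At least one suitable token is present. Indeed, $R_{k+1}(z)$ is not blank, so $\psi_{k+1}$ has a particle in the primed window $z+W$. Its cloud is complete and carries a map. The cloud extends at least two primed units to each side of $z$ and lasts until time $t$. It therefore has a token in $y+[-1,1]\times[-5D,-3D]$, which is listed by a packet in $y+V$.

By Lemma 4(a), there is no herald in $y+V$. Hence $R_k(y)$ is read from a token and is a restriction of $g$. This completes the induction.

At level $k_0$ we conclude that, on $\mathcal G$, cell $x$ has fate $g(x)=\lfloor Zx/N\rfloor$. This proves Eq. (3). ∎

### D. Information content and optimality

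For uniform $X$, each value of $g(X)$ has probability at most $1/Z+1/N$. Its entropy is thus at least $\log_2Z-\log_2(1+Z/N)$. Equation (4) follows from $I(X:F)\ge I(g(X):F)$ and Fano's inequality.

The order of the loss in $\varepsilon$ cannot be improved. Consider the noise that, with probability $\varepsilon$, gives a cell a state of uniformly random fate. Every fate then has probability at least $\varepsilon/Z$ at every cell, so any rule has $\mathrm{PI}\le\log_2Z-h(\varepsilon/Z)$.

The formation time is optimal up to the factor $N^{o(1)}$. From a uniform initial state and without faults, all cells farther than $t$ from both ends agree at time $t$. The middle third of the flag contains a boundary, so order $N$ steps are necessary.

## VII. Implications for realistic systems

The flag is stationary, but the internal states that sustain it never are. A standard pumping argument shows that this is unavoidable. Suppose a rule satisfying the theorem had a fault-free static configuration with $N>Z(|\mathcal S|^2+3)$. It would show the flag, and some pair of adjacent states would occur twice in its first stripe. Repeating the block between these occurrences would give longer static configurations with the wrong proportions, contradicting Eq. (3) at $\varepsilon=0$. Finite-state cells that restore their proportions from every initial state must therefore remain active in large tissues.

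The stripes are distinct stable phases of one bulk rule. Replace each state by a uniformly random one with probability $\varepsilon>0$, where $C\varepsilon<\frac12$. Center the stationary law in the middle of a stripe and let $N\to\infty$ along a subsequence. The limit is invariant for the automaton on $\mathbb Z$, and Eq. (3) shows that the $Z$ stripes give different limits. We thus recover the discrete-time form of Gács's nonergodicity theorem [11], without having used it. The same argument shows that no rule can satisfy Eq. (3) under this noise if its bulk dynamics has a unique invariant measure.

The construction is not a model of any organism. Its state set is enormous, and the noise it is proved to tolerate is correspondingly weak. It also uses a common polarity and synchronous updates. Synchrony carries no information about position or size, but our proof needs it because particles are matched by their exact time offsets. We leave open the extension to continuous time, and the smallest number of states that suffices.

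## VIII. Conclusion

A row of identical, synchronously updated finite-state cells can form and maintain a scale-invariant pattern from any initial state, under arbitrary weak noise. Its positional information falls short of the absolute maximum only by the order that the noise itself imposes. Any general bound on the robustness of self-organization must therefore rest on more than local interactions and noise. Possible further assumptions include detailed balance, a small number of states, or a direct hypothesis on correlations.

## Appendix A: Layout of the wires

A path from the tile $v=(v_x,v_t)$ must advance by time $-6-v_t\ge D-6$. Take $m=\lfloor(-6-v_t)/6\rfloor\ge16H$ steps. Give up to five of them duration $7$ and the others duration $6$, so that the total is correct.

We describe the five paths by their offsets from the middle one. For plain channels the offsets start at $0,\pm H,\pm2H$. For ticks they are

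$$0,\qquad\pm\min(H,\lfloor r/2\rfloor),\qquad\pm\min(2H,r)\tag{A1}$$

after $r$ steps, so they reach those values at $r=2H$.

The bundle then moves rigidly sideways, in at most $2H+4$ steps, until the middle path is at $iH$. It waits there until its last $2H$ steps. During these the offsets are again given by Eq. (A1), with $r=m-l$. The offsets in Eq. (A1) differ pairwise by at least $\min(H,\lfloor r/2\rfloor)$, which gives Eq. (7).

## Appendix B: Choice of the machine and the constants

We check that the self-reference in Sec. IV is consistent. Fix a tape alphabet with a data track and a work track. For *any* one-tape machine $M$ over this alphabet, the definitions above give rules $\Phi_k[M]$ and $\Psi_k[M]$. These rules copy the table of $M$ and perform single steps of it. They never run $M$ to completion or evaluate a rule of another level.

Let $M_*$ be the following machine. It reads a table $M$ and the parameters $a,c,k_0,k$ from its tape, and carries out the job of Sec. IV A for $\Psi_{k+1}[M]$. This defines $M_*$ without reference to itself or to the values of the parameters. We use the rules with $M=M_*$.

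To bound its resources, suppose that the parameters, names, maps, counters and relative coordinates in use have $O(n)$ bits. The machine scans the data track and extracts at most $n^3$ particles, with labels of at most $(2n)^{13}$ bits.

It need not search all lattice points for outputs, because every output position can be listed from one or two input particles. The possibilities are:

- a fixed translate of an input particle;
- a successor of a token listed in a packet, or an entry in that token's emission list;
- the site of a clock particle, at a time $D$ after a scout.

For gate outputs these positions are shifted by the fixed offsets of the wires and replicas. There are thus polynomially many candidates in $n$. At each of them, the voting, token update, packing, cleaning and readout take polynomial time and space.

The work space is therefore at most a power of $n$ whose exponent does not depend on $a$, $c$ or $k_0$. Choose $a\ge14$ above this exponent, so that the work track of one row suffices. Including the scans of the tape, the running time is then at most a power of $n$ whose exponent does not depend on $c$ or $k_0$. Choose $c>a$ so that this time is at most $n^{c-1}$ for large $n$. The machine then halts before age $4$.

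Finally choose $k_0$. Since $\log L_{k+2}$ and $\log T_{k+2}$ are $O(k^2)$, while $n=2^k$, the following hold for all $k\ge k_0$ once $k_0$ is large:

- The assumption on bit lengths holds, with names and maps fitting in $n$ bits.
- We have $(2n)^{13}\le n^a$, $2w\le J/100$ and $100D\le n^a$.
- The count $O(n^4)$ in Lemma 2 is at most $n^5$, and the $O(n^2)$ particles read by a cloud number at most $n^3$.
- Where Eq. (8) holds, a token sees $O(n^5)$ tokens. Their records take $O(n^6)$ bits and fit in a block. Elsewhere an overlong record is truncated.
- An emission list takes $O(n^3)$ bits, since row-$0$ blocks are blank, and also fits in a block.
- A packet takes $O(n^{12})\le n^{13}$ bits.

All these choices depend only on $Z$.
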